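# The Capacity Region of the State-Dependent Gaussian Interference Channel with Distributed State Information to Within a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user additive state-dependent Gaussian interference channel (ASD-GIC), in which each input is corrupted by an independent Gaussian state known non-causally to its own transmitter only. Ghasemi-Goojani and Behroozi bounded the sum-capacity to within 0.661 bit for symmetric channels with unbounded state variances, $\mathrm{SNR}\ge1$, and cross power gain between $1$ and $(1+1/\mathrm{SNR})^2$. We characterize the whole capacity region to within $\frac12\log_2 6<1.3$ bits per user, for all gains, powers, noise variances and state variances. For nonzero cross gains and unbounded state variances, we reduce the gap to half a bit per user. In that setting we also find exact boundary points with both rates positive when one transmitter has enough power. For this last result, the other transmitter's cross link must be weak or the two cross gains must satisfy an arithmetic condition, which almost every pair does. In our scheme each transmitter aligns one signal with two lattices at once, one for each receiver.

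## I. Introduction

The capacity region of the two-user Gaussian interference channel (IC) is known under strong interference [2], [3]. For general gains, Etkin, Tse and Wang [4] determined it to within half a bit per real dimension. Several versions with additive states have been studied, usually with the states known to both transmitters [5], [6], [7]; see [6] for an overview.

When each transmitter knows only its own state, cancellation has to be distributed. For the doubly dirty multiple-access channel (MAC) with strong states, Philosof, Zamir, Erez and Khisti [8] showed that the direct extension of Costa's scheme [9] achieves no positive rate. Their lattice strategies come within 0.167 bit of capacity, and attain it when the powers are sufficiently imbalanced. Wang [10] obtained a constant gap for finite state variances.

Ghasemi-Goojani and Behroozi [1] carried this model to the IC, assuming strong interference and unbounded state variances. Their rates are obtained by time sharing between the single-user points of [8]. Their constant-gap result covers symmetric channels with $P\ge N$ and $1\le a\le(1+N/P)^2$. Their exact result [1, Theorem 3] requires $a_{12}P_2<P_1$ and $a_{21}P_1<P_2$, and hence $a_{12}a_{21}<1$. Strong interference forces $a_{12}a_{21}\ge1$, so that theorem applies to no channel in the regime considered there.

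In this paper we prove the following.

1. For all channel parameters, including all finite state variances, we find the capacity region to within $\frac12\log6$ bits per user (Theorem 6(a)).
2. For unbounded state variances and any nonzero cross gains, we find it to within $\frac12$ bit per user (Theorem 6(b)).
3. In the setting of item 2, and for large enough $P_2$, we find exact arcs of the boundary if $a_{21}\le N_2/N_1$. We find exact segments if $a_{21}\ge N_2/N_1$ and $\sqrt{a_{12}a_{21}}$ is irrational (Theorem 4).

To our knowledge, no gap uniform over the gains was known for this channel. The difficulty is that a transmitter must make its state harmless at both receivers, which see it through unrelated gains. We give each receiver its own random lattice, and let each transmitter find one signal that is close to a prescribed coset of each. The converse measures how far the interference at a receiver is from having maximal entropy. This deficit plays the part of the common rate in the Han–Kobayashi scheme.

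Several tools are borrowed. Lattice cancellation of two states is from [8], and a private layer decoded in parallel is from [10]. Our covering lemma is a lattice form of Marton's mutual covering [11]. It uses dithered Gaussian sampling as in [12] and a likelihood encoder as in [13]. The converse combines the genie signal of [4], [14], the state-entropy argument of [8], and the use of the entropy power inequality (EPI) in [15].

Section II gives the model and Section III the outer bounds. Section IV contains the coding schemes and the gap, and Section V concludes.

## II. Channel Model

Logarithms are to base 2, $C(x)=\frac12\log(1+x)$ and $[x]^+=\max(x,0)$. Throughout, $\{i,j\}=\{1,2\}$. Bold letters are vectors in $\mathbb R^n$, and the *power* of $\mathbf A$ is $\frac1n\mathbb E\|\mathbf A\|^2$.

The ASD-GIC is
$$\mathbf Y_i=\mathbf X_i+\mathbf S_i+\sqrt{a_{ij}}\,(\mathbf X_j+\mathbf S_j)+\mathbf Z_i ,$$
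where $a_{ij}\ge0$. The states $\mathbf S_i\sim\mathcal N(0,Q_iI)$ and the noises $\mathbf Z_i\sim\mathcal N(0,N_iI)$ are independent, with $Q_i\ge0$ and $N_i>0$. Encoder $i$ maps $\mathbf S_i$ and an independent uniform message $W_i$ to an input $\mathbf X_i$ of power at most $P_i>0$. Receiver $i$ estimates $W_i$ from $\mathbf Y_i$.

The prose of [1] says that both transmitters know both states. However, its encoders are defined as ours are, and its converse uses the independence of $\mathbf S_1$ and $\mathbf X_2$. We follow those definitions.

Let $\mathcal C(Q_1,Q_2)$ be the closure of the set of rate pairs achievable with vanishing average error probability. For unbounded state variances, define
$$\mathcal C_\infty=\bigcap_{Q_1,Q_2}\mathcal C(Q_1,Q_2).$$

Put $g_{ii}=P_i/N_i$, $g_{ij}=a_{ij}P_j/N_i$ and $q_i=Q_i/P_i$. After rescaling, the channel is
$$\mathbf Y_i=\sqrt{g_{ii}}\,\mathbf T_i+\sqrt{g_{ij}}\,\mathbf T_j+\mathbf Z_i,\qquad \mathbf T_i=\mathbf X_i+\mathbf S_i, \tag{1}$$
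with unit power constraints, unit noise variances and state variances $q_i$. We use (1) from now on. The strong interference regime of [1] is $g_{21}\ge g_{11}$, $g_{12}\ge g_{22}$.

## III. Outer Bound

A transmitter may spend part of its power on subtracting its state. Accordingly, call $\lambda_i\in\mathbb R$, $p_i\ge0$ *admissible* if $\lambda_i^2q_i+p_i\le1$, and put
$$t_i=(1-\lambda_i)^2q_i+p_i,\qquad M_i=1+g_{ij}t_j,\qquad \tau_i=\min(1,g_{ji}/g_{ii}). \tag{2}$$
Let $\mathcal O$ be the set of pairs with $R_i=r_i+c_i$ and $r_i,c_i\ge0$ such that, for some admissible parameters and for $i=1,2$,
$$R_i\le C(g_{ii}p_i), \tag{3a}$$
$$r_i\le C(g_{ii}p_i/M_i), \tag{3b}$$
$$r_i+c_j\le C(g_{ji}p_i+g_{ii}p_i/M_i), \tag{3c}$$
$$c_j+C\big(\tau_i(2^{2R_i}-1)\big)\le C(g_{ji}p_i). \tag{3d}$$
The set $\mathcal O$ is closed, because $(p_i,t_i)$ ranges over a compact set. Since $R-C(\tau_i(2^{2R}-1))$ is nondecreasing in $R$, (3a) and (3d) imply
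$$c_j\le C(g_{ji}p_i),\qquad R_i+c_j\le C\big(p_i\max(g_{ii},g_{ji})\big). \tag{4}$$

**Theorem 1.** *For all channel parameters, $\mathcal C(Q_1,Q_2)\subseteq\mathcal O$.*

*Proof.* Write $\bar I=I/n$. For $A\in\mathbb R^{mn}$, write $\bar h(A)=h(A)/n-\frac m2\log 2\pi e$, and likewise for conditional entropies. Thus $\bar h(\mathbf Z_i)=0$, and an $n$-vector of power $v$ has $\bar h\le\frac12\log v$.

Fix a code. Subtracting the means of the inputs changes no mutual information and increases no power, so assume that the means are zero. Choose $\lambda_i$ so that $\mathbf X_i'=\mathbf X_i+\lambda_i\mathbf S_i$ satisfies $\mathbb E\langle\mathbf X_i',\mathbf S_i\rangle=0$, and let $p_i$ be the power of $\mathbf X_i'$. These parameters are admissible, and $\mathbf T_i=(1-\lambda_i)\mathbf S_i+\mathbf X_i'$ has power $t_i$. By Fano's inequality and the closedness of $\mathcal O$, it suffices to prove (3) for $R_i=\bar I(W_i;\mathbf Y_i)$.

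We first note that if $\mathbf N$ has mean zero and power $1/\gamma$, and is independent of $(\mathbf S_i,\mathbf X_i)$, then
$$\bar I(\mathbf S_i;\mathbf T_i+\mathbf N)\ge C(\gamma t_i)-C(\gamma p_i). \tag{5}$$
This is trivial if $t_i=p_i$. Otherwise $(1-\lambda_i)\mathbf S_i$ is i.i.d. Gaussian with variance $t_i-p_i$. The best scalar multiple of $\mathbf T_i+\mathbf N$ estimates it with error power $(t_i-p_i)(p_i+1/\gamma)/(t_i+1/\gamma)$, which gives (5).

Let $\mathbf G_i=\sqrt{g_{ji}}\,\mathbf T_i+\mathbf Z_j$, so that $\mathbf Y_i=\sqrt{g_{ii}}\,\mathbf T_i+\mathbf G_j$. The vector $\mathbf G_j$ has power $M_i$ and is independent of $(W_i,\mathbf S_i,\mathbf G_i)$. Define the deficit
$$\delta_i=\tfrac12\log M_i-\bar h(\mathbf G_j)\ge0 .$$

With $\mathbf Y_i'=\sqrt{g_{ii}}\,\mathbf T_i+\mathbf Z_i$, we have
$$R_i\le\bar I(W_i;\mathbf Y_i')\le\bar I(W_i;\mathbf Y_i'|\mathbf S_i)=\bar h(\mathbf Y_i'|\mathbf S_i)\le C(g_{ii}p_i), \tag{6}$$
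where the first step is data processing and the second uses the independence of $W_i$ and $\mathbf S_i$. This proves (3a).

Next we show that
$$\bar h(\mathbf G_i|\mathbf S_i)\ge C\big(\tau_i(2^{2R_i}-1)\big). \tag{7}$$
If $g_{ji}\ge g_{ii}$, then $\mathbf Y_i'$ is a stochastically degraded version of $\mathbf G_i$. Hence $\bar h(\mathbf G_i|\mathbf S_i)=\bar I(W_i;\mathbf G_i|\mathbf S_i)\ge R_i$ by (6). Otherwise, given $\mathbf S_i$, the vector $\mathbf G_i$ has the law of $\sqrt{\tau_i}\,\mathbf Y_i'+\sqrt{1-\tau_i}\,\mathbf Z'$, with $\mathbf Z'$ an independent standard Gaussian vector. The conditional EPI [15], [16] then gives
$$2^{2\bar h(\mathbf G_i|\mathbf S_i)}\ge\tau_i2^{2\bar h(\mathbf Y_i'|\mathbf S_i)}+1-\tau_i,$$
and (7) follows from (6).

Apply (5) with $\gamma=g_{ji}$; the resulting bound is trivial if $g_{ji}=0$. Together with (7), it gives
$$\delta_j=C(g_{ji}t_i)-\bar I(\mathbf S_i;\mathbf G_i)-\bar h(\mathbf G_i|\mathbf S_i)\le C(g_{ji}p_i)-C\big(\tau_i(2^{2R_i}-1)\big). \tag{8}$$

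Now let $A$ be either $\mathbf Y_i$ or $(\mathbf Y_i,\mathbf G_i)$. Then
$$R_i\le\bar h(A)-\bar h(A|W_i,\mathbf S_i)-\bar I(\mathbf S_i;A|W_i)\le\bar h(A)-\bar h(\mathbf G_j)-\bar I(\mathbf S_i;A), \tag{9}$$
where the last step uses $\bar h(A|W_i,\mathbf S_i)=\bar h(\mathbf G_j)$ and the independence of $W_i$ and $\mathbf S_i$.

For $A=\mathbf Y_i$, take $\gamma=g_{ii}/M_i$. Then $\bar h(A)\le\frac12\log M_i+C(\gamma t_i)$, so (5) and (9) yield
$$R_i\le\delta_i+C(g_{ii}p_i/M_i). \tag{10}$$

For $A=(\mathbf Y_i,\mathbf G_i)$, take $\gamma=g_{ji}+g_{ii}/M_i$. Linear estimation of $\mathbf Y_i$ from $\mathbf G_i$ leaves error power $M_i+g_{ii}t_i/M_j$. Therefore
$$\bar h(A)\le\tfrac12\log M_j-\delta_j+\tfrac12\log(M_i+g_{ii}t_i/M_j)=\tfrac12\log M_i+C(\gamma t_i)-\delta_j .$$
Moreover, $\gamma^{-1}(\sqrt{g_{ji}}\,\mathbf G_i+\sqrt{g_{ii}}\,\mathbf Y_i/M_i)$ is $\mathbf T_i$ plus independent noise of power $1/\gamma$. So (5) and (9) yield
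$$R_i\le\delta_i-\delta_j+C(g_{ji}p_i+g_{ii}p_i/M_i). \tag{11}$$

Finally, set $c_i=\min(R_i,\delta_i)$ and $r_i=[R_i-\delta_i]^+$. Then (10) gives (3b), and (8) gives (3d). Inequality (3c) follows from (11) if $r_i>0$, and from (8) if $r_i=0$. ∎

**Corollary 2.** *If $a_{12},a_{21}>0$, then $\mathcal C_\infty\subseteq\mathcal O_\infty$, where $\mathcal O_\infty$ is the set of nonnegative pairs satisfying*
$$R_i\le C(g_{ii}),\qquad R_j+C\big(\tau_i(2^{2R_i}-1)\big)\le C(g_{ji}),\qquad i=1,2. \tag{12}$$

*Proof.* For $q_i\ge1$, admissibility gives $t_i\ge(\sqrt{q_i}-1)^2$. As $q_1,q_2\to\infty$, (3b) therefore forces $r_1,r_2\to0$. Now use (3a), (3d) and $p_i\le1$. ∎

Under strong interference, (12) is the sum-rate bound of [1, Theorem 1] together with the single-user bounds.

## IV. Achievable Rate-Regions

### A. Lattice Definitions

For $n\ge2$, the lattices in $\mathbb R^n$ of covolume $V$ carry a unique $SL_n(\mathbb R)$-invariant probability measure. Siegel's mean value theorem [17] states that under this measure
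$$\mathbb E\sum_{\mathbf x\in\Lambda\setminus\{0\}}\phi(\mathbf x)=\frac1V\int\phi \tag{13}$$
for every measurable $\phi\ge0$. A *random lattice of level* $\sigma^2$ is a sequence of lattices with these laws and with $V^{2/n}\to2\pi e\sigma^2$. A *dither* for $\Lambda$ is a vector uniform on a fundamental cell.

A uniformly chosen sublattice or superlattice, of a given index, of a random lattice has an invariant law. It is therefore again a random lattice. The same holds for an intersection of such lattices if its covolume is fixed.

A ball of radius $\sqrt{n\nu}$ has volume at most $(2\pi e\nu)^{n/2}$. Hence, for a random lattice $\Lambda$ of level $\sigma^2$, a dither $\mathbf D$ and any fixed such ball $B$,
$$\Pr\{(\Lambda+\mathbf D)\cap B\ne\emptyset\mid\Lambda\}\le2^{-\frac n2\log(\sigma^2/\nu)+o(n)}, \tag{14}$$
$$\Pr\{(\Lambda\setminus\{0\})\cap B\ne\emptyset\}\le2^{-\frac n2\log(\sigma^2/\nu)+o(n)}. \tag{15}$$
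Both follow by bounding the probability by the expected number of points in $B$, using (13) for (15).

**Lemma 3 (Joint covering).** *Let $(U_1,\dots,U_m,X)$ be a zero-mean Gaussian vector, and let $K$ be the covariance matrix of $(U_1,\dots,U_m)$. Let $\Lambda_1,\dots,\Lambda_m$ be independent random lattices whose levels satisfy*
$$\prod_{l\in A}\sigma_l^2<\det K_A\quad\text{for all nonempty }A\subseteq\{1,\dots,m\},$$
*where $K_A$ is the principal submatrix indexed by $A$. There is a randomized rule that takes one coset of each $\Lambda_l$ and returns a point $\mathbf U_l$ in each coset, together with a vector $\mathbf X$, and that has the following property. If the cosets are independent and uniform, then, given the lattices, the law of $(\mathbf U_1,\dots,\mathbf U_m,\mathbf X)$ is within total variation $\epsilon_n$ of the law of $n$ i.i.d. copies of $(U_1,\dots,U_m,X)$. Here $\epsilon_n$ depends on the lattices, and $\mathbb E\epsilon_n\to0$.*

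*Proof.* See Appendix 1. ∎

The schemes below share three conventions.

*Encoding.* Lattices and dithers are known to all terminals. Each coset given to Lemma 3 is uniform given the lattices, messages, states and all other outputs of the lemma obtained so far. At a cost $o(1)$ in probability, the outputs may thus be treated as i.i.d. Gaussian and independent of the lattices, messages, states, noises and earlier outputs.

*Coset test.* Suppose that each message $w$ has its own independent dither $\mathbf D(w)$. Suppose also that the receiver observes a point of $\Lambda+\mathbf D(w)$, plus a known shift, plus noise that is i.i.d. with variance at most $\nu$ in the sense just described. Fix $\nu'>\nu$, and retain the messages whose shifted cosets come within $\sqrt{n\nu'}$ of the observation. The true message is retained with probability tending to one. Given the lattices, the dither of a wrong message is independent of the observation, so (14) applies to it. Thus any rate below $\frac12\log(\sigma^2/\nu)$ is decodable. For two tests with independent dithers, the bounds (14) multiply and the rates add.

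*Power.* An encoder whose word has $\|\mathbf X_i\|^2>n$ sends zero instead. This will happen with vanishing probability. By averaging, the lattices, dithers and random choices can then be fixed to give a deterministic code.

### B. Imbalanced ASD-GIC

Increasing $P_2$ scales $g_{12}$ and $g_{22}$ and leaves $g_{11}$ and $g_{21}$ unchanged. Put
$$\kappa=\sqrt{a_{12}a_{21}}=\sqrt{\frac{g_{12}g_{21}}{g_{11}g_{22}}},\qquad R^*=\frac12\log\frac{(1+g_{21})^2}{1+g_{21}^2/g_{11}},\qquad \rho_i=2^{2R_i}.$$

**Theorem 4.** *Let $a_{12},a_{21}>0$. The following pairs are Pareto-optimal points of $\mathcal C_\infty$.*

*(a) Let $g_{21}\le g_{11}$ and $0<\beta<1$. The pair*
$$R_1=C(\beta g_{11}),\qquad R_2=C(g_{21})-C(\beta g_{21})$$
*is such a point if $g_{12}\ge\rho_1\rho_2\nu_1$ and $g_{22}\ge\rho_2\nu_2$, where $\nu_1=\rho_1/(\rho_1-1)$ and $\nu_2=(1+g_{21})/(\rho_2-1)$.*

*(b) Let $g_{21}\ge g_{11}$. Let $k,b$ be coprime positive integers with $|\kappa-k/b|\le b^{-2}$, and suppose that $g_{22}\ge4b^2(1+g_{21})^2/g_{21}$. Then $(R_1,\,C(g_{21})-R_1)$ is such a point whenever $R_1\ge0$ and $2^{-R_1}>2^{-R^*}+8/b$.*

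If $\kappa$ is irrational, Dirichlet's theorem supplies arbitrarily large $b$. Every $0\le R_1<R^*$ is then covered by (b) once $P_2$ is large enough. This includes channels with strong interference. Also $R^*\ge\frac12\log g_{11}$ when $g_{21}\ge g_{11}$, while no achievable $R_1$ exceeds $C(g_{11})$.

*Proof.* Both families meet the second inequality of (12), for $i=1$, with equality. It therefore suffices to show achievability for all state variances.

*(a)* Fix $0<R_i'<R_i$. Choose $\sigma_1^2$ and $\varphi$ with
$$2^{2R_1'}\nu_1<\sigma_1^2<\rho_1\nu_1,\qquad \nu_2<\varphi<\nu_2\rho_22^{-2R_2'} .$$
Let $L$ be a random lattice of level $\varphi/g_{22}$, and let $L_2$ be a uniform sublattice of index $2^{\lceil nR_2'\rceil}$. Independently, let $L_1$ be a uniform sublattice or superlattice of $L$, of level $\sigma_1^2/g_{12}$, whose index is a power of 3.

If $L_1\subseteq L$, the two indices are coprime, so $L_1+L_2=L$. In either case, then, every coset of $L_2$ in $L$ meets $L_1$. Assign to the messages of user 2 points $\mathbf v(w_2)\in L_1\cap L$ that are distinct modulo $L_2$. By the hypotheses, the random lattice $L_0=L_1\cap L_2$ has level
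$$2^{2R_2'}\max(\sigma_1^2/g_{12},\ \varphi/g_{22})<1 .$$
Using Lemma 3 with $m=1$, a variance below 1 and a dither $\mathbf D_0$, encoder 2 chooses $\mathbf X_2$ so that
$$\mathbf T_2\in L_0+\mathbf v(w_2)+\mathbf D_0 .$$

Put $\Lambda_1=\sqrt{g_{12}}L_1$ and $\Lambda_2=\sqrt{g_{22}}L_2$. Encoder 1 uses two successive layers of dirty-paper coding [9]. It sends $\mathbf X_1=\mathbf X_a+\mathbf X_b$, where the layers have variances slightly below $1-\beta$ and $\beta$. It applies Lemma 3 twice, with $m=1$ and independent dithers, to obtain
$$\sqrt{g_{21}}\Big(\mathbf S_1+\tfrac{\rho_2}{\rho_2-1}\mathbf X_a\Big)\in\Lambda_2+\mathbf D',\qquad \sqrt{g_{11}}\Big(\mathbf S_1+\mathbf X_a+\tfrac{\rho_1}{\rho_1-1}\mathbf X_b\Big)\in\Lambda_1+\mathbf D(w_1).$$
The lemma applies because
$$g_{21}(1-\beta)\Big(\frac{\rho_2}{\rho_2-1}\Big)^2=\rho_2\nu_2,\qquad g_{11}\beta\Big(\frac{\rho_1}{\rho_1-1}\Big)^2=\rho_1\nu_1,$$
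and these exceed the levels of $\Lambda_2$ and $\Lambda_1$, respectively.

Receiver 1 observes a point of $\Lambda_1+\mathbf D(w_1)+\sqrt{g_{12}}\mathbf D_0$ plus the noise $\mathbf Z_1-\sqrt{g_{11}}\mathbf X_b/(\rho_1-1)$. This noise has variance at most $\nu_1$, so the coset test succeeds at rate $R_1'$.

Receiver 2 removes $\mathbf D'+\sqrt{g_{22}}\mathbf D_0$. It is left with a point of $\Lambda_2+\sqrt{g_{22}}\mathbf v(w_2)\subseteq\sqrt{g_{22}}L$ plus the noise
$$\mathbf Z_2+\sqrt{g_{21}}\big(\mathbf X_b-\mathbf X_a/(\rho_2-1)\big),$$
whose variance is at most $\nu_2<\varphi$. By (15), nearest-point decoding in $\sqrt{g_{22}}L$ succeeds with probability tending to one. The decoded point determines $w_2$.

*(b)* Put $\sigma_0=1+1/g_{21}$, and take $\sigma<\sigma_0$ close to $\sigma_0$. Let $\Lambda_f$ be a random lattice of level $\sigma^22^{-2R_1}$, and let $\Lambda_c$ be a uniform sublattice of index $2^{\lceil nR_1\rceil}$. Its level is $\sigma^2$. Choose points $\mathbf v(w_1)\in\Lambda_f$ that are distinct modulo $\Lambda_c$. By Lemma 3, encoder 1 can choose $\mathbf X_1$, of variance below 1, so that
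$$\mathbf S_1+\sigma_0\mathbf X_1=\mathbf T_1+\mathbf X_1/g_{21}\in\Lambda_c+\mathbf v(w_1)+\mathbf D .$$

The same lemma shows that, with probability tending to one, the cosets of $\Lambda_c$ containing a point of norm at most $\sigma_0\sqrt n$ have measure greater than $\frac12$. Every coset is then a sum of two such cosets. So the covering radius of $\Lambda_c$ is at most $r=2\sigma_0\sqrt n$. We may assume this.

We claim that for all $\mathbf y,\mathbf z\in\mathbb R^n$ there is $\mathbf x\in\Lambda_c$ with
$$\|\mathbf x-\mathbf y\|\le br,\qquad \operatorname{dist}(\kappa\mathbf x-\mathbf z,\Lambda_c)\le2r/b. \tag{16}$$
Put $\theta=\kappa-k/b$, and let $\bar k$ be an inverse of $k$ modulo $b$. Choose $\mathbf x_0\in\Lambda_c$ within $r$ of $b(\mathbf z-\theta\mathbf y)$. Then choose $\mathbf x\in\bar k\mathbf x_0+b\Lambda_c$ within $br$ of $\mathbf y$. Modulo $\Lambda_c$,
$$\kappa\mathbf x-\mathbf z\equiv\big(\mathbf x_0/b-\mathbf z+\theta\mathbf y\big)+\theta(\mathbf x-\mathbf y).$$
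Each of the two terms has norm at most $r/b$, which proves (16).

Write $\tilde{\mathbf T}=\sqrt{g_{22}/g_{21}}\,\mathbf T_2$, and give each $w_2$ a dither $\mathbf D_2(w_2)$ for $\Lambda_c$. By (16), encoder 2 can choose $\tilde{\mathbf T}\in\Lambda_c+\mathbf D_2(w_2)$ within $br$ of $\sqrt{g_{22}/g_{21}}\,\mathbf S_2$, with $\kappa\tilde{\mathbf T}$ within $2r/b$ of $\Lambda_c$. The hypothesis on $g_{22}$ gives $\|\mathbf X_2\|^2\le n$.

At receiver 2,
$$\mathbf Y_2/\sqrt{g_{21}}=\mathbf T_1+\tilde{\mathbf T}+\mathbf Z_2/\sqrt{g_{21}} .$$
This is a point of $\Lambda_f+\mathbf D+\mathbf D_2(w_2)$ plus noise of variance at most $\sigma_0/g_{21}$. The coset test for $\Lambda_f$ supports every rate below $\frac12\log(\sigma^2g_{21}/\sigma_0)-R_1$. This tends to $C(g_{21})-R_1$ as $\sigma\to\sigma_0$.

At receiver 1,
$$\mathbf Y_1/\sqrt{g_{11}}-\mathbf D=\mathbf T_1+\kappa\tilde{\mathbf T}+\mathbf Z_1/\sqrt{g_{11}}-\mathbf D .$$
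This is a point of $\Lambda_c+\mathbf v(w_1)$ plus $\mathbf N+\mathbf e$, where $\|\mathbf e\|\le2r/b$ and $\mathbf N=\mathbf Z_1/\sqrt{g_{11}}-\mathbf X_1/g_{21}$ has variance at most $\sigma_0^22^{-2R^*}$. The vector $\mathbf e$ may depend on the lattices. However, nearest-point decoding in $\Lambda_f$ can fail only if a nonzero point of $\Lambda_f$ lies within $\|\mathbf N\|+4r/b$ of $\mathbf N$. With probability tending to one, this radius is at most
$$\sigma_0\sqrt n\,\big(2^{-R^*}+8/b+o(1)\big).$$
For $\sigma$ close to $\sigma_0$, we have $\sigma_0(2^{-R^*}+8/b)<\sigma2^{-R_1}$. So (15) shows that the error probability vanishes. ∎

### C. General ASD-GIC

For general parameters we use four independent lattices. Both transmitters align with $\Lambda_1$ and $\Lambda_2$, and transmitter $i$ also uses a private lattice $\Gamma_i$. Below, $E_{ki}$ is the alignment error that transmitter $i$ causes at receiver $k$.

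**Theorem 5.** *Fix admissible $(\lambda_i,p_i)$, with $M_i$ as in (2). For $i=1,2$, let $(X_i',E_{ii},E_{ji},F_i)$ be a zero-mean Gaussian vector with $\operatorname{Var}X_i'=p_i$. Let $K_i$ be the covariance matrix of*
$$\big(\sqrt{g_{ii}}X_i'+E_{ii},\ \ \sqrt{g_{ji}}X_i'+E_{ji},\ \ \sqrt{g_{ii}}X_i'+F_i\big). \tag{17}$$
*Let $\sigma_1^2,\sigma_2^2,\omega_1^2,\omega_2^2>0$. Suppose that, for both $i$, every principal minor of $K_i$ is at least the corresponding minor of $\operatorname{diag}(\sigma_i^2,\sigma_j^2,\omega_i^2)$. Then $\mathcal C(Q_1,Q_2)$ contains the pair*
$$R_i=\Big[\tfrac12\log\frac{\sigma_i^2}{\nu_i}\Big]^++\Big[\tfrac12\log\frac{\omega_i^2}{\mu_i}\Big]^+, \tag{18}$$
*where $\nu_i=1+\operatorname{Var}E_{ii}+\operatorname{Var}E_{ij}$ and $\mu_i=M_i+\operatorname{Var}F_i$. Any of the four levels may be omitted, together with its coordinates in (17) and its term in (18).*

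*Proof.* Decrease the levels slightly, and then multiply $X_i'$ and $\lambda_i$ by a factor slightly below one. This makes the minor and power inequalities strict, and changes (18) arbitrarily little.

Take independent random lattices $\Lambda_i$ and $\Gamma_i$ of levels $\sigma_i^2$ and $\omega_i^2$. Take independent dithers $\mathbf D_i(w)$ and $\mathbf D_i'$ for $\Lambda_i$, and $\mathbf D_i''(w)$ for $\Gamma_i$. Put $\mathbf B_i=(1-\lambda_i)\mathbf S_i$. Encoder $i$ applies Lemma 3 to (17) and the cosets
$$\Lambda_i+\mathbf D_i(w_i)-\sqrt{g_{ii}}\mathbf B_i,\qquad \Lambda_j+\mathbf D_j'-\sqrt{g_{ji}}\mathbf B_i,\qquad \Gamma_i+\mathbf D_i''(w_i)-\sqrt{g_{ii}}\mathbf B_i .$$
The six cosets used by the two encoders are independent and uniform given the lattices, messages and states. The lemma returns $\mathbf X_i'$ and three points, which define $\mathbf E_{ii},\mathbf E_{ji},\mathbf F_i$ through (17).

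The encoder sends $\mathbf X_i=\mathbf X_i'-\lambda_i\mathbf S_i$, whose variance is below one. Since $\mathbf T_i=\mathbf X_i'+\mathbf B_i$,
$$\sqrt{g_{ii}}\mathbf T_i+\mathbf E_{ii}\in\Lambda_i+\mathbf D_i(w_i),\qquad \sqrt{g_{ij}}\mathbf T_j+\mathbf E_{ij}\in\Lambda_i+\mathbf D_i',$$
$$\sqrt{g_{ii}}\mathbf T_i+\mathbf F_i\in\Gamma_i+\mathbf D_i''(w_i).$$
Adding the first two relations, and using the third on its own, gives
$$\mathbf Y_i-(\mathbf Z_i-\mathbf E_{ii}-\mathbf E_{ij})\in\Lambda_i+\mathbf D_i(w_i)+\mathbf D_i',$$
$$\mathbf Y_i-(\sqrt{g_{ij}}\mathbf T_j+\mathbf Z_i-\mathbf F_i)\in\Gamma_i+\mathbf D_i''(w_i).$$
The two noises in parentheses have variances $\nu_i$ and $\mu_i$. Receiver $i$ runs the coset test for each term of (18) that is positive, and the rates add. An omitted lattice is simply not used. ∎

Theorem 5 contains the corner points behind [1, Theorem 4]. Keep only $\sigma_1$, and take $\lambda_i=0$, $p_i=1$ and $E_{1i}=(\sigma_1-\sqrt{g_{1i}})X_i'$. Optimizing $\sigma_1$ gives the rate of [8],
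$$R_1=\Big[\frac12\log\frac{1+g_{11}+g_{12}}{2+(\sqrt{g_{11}}-\sqrt{g_{12}})^2}\Big]^+ .$$

### D. Calculating the Gap

We can now prove the main result.

**Theorem 6.**

*(a) For all $a_{12},a_{21}\ge0$, $P_i,N_i>0$ and $Q_i\ge0$, we have $\mathcal C(Q_1,Q_2)\subseteq\mathcal O$, and*
$$(R_1,R_2)\in\mathcal O\ \Longrightarrow\ \big([R_1-\tfrac12\log6]^+,\,[R_2-\tfrac12\log6]^+\big)\in\mathcal C(Q_1,Q_2).$$

*(b) For all $a_{12},a_{21}>0$ and $P_i,N_i>0$, we have $\mathcal C_\infty\subseteq\mathcal O_\infty$, and*
$$(R_1,R_2)\in\mathcal O_\infty\ \Longrightarrow\ \big([R_1-\tfrac12]^+,\,[R_2-\tfrac12]^+\big)\in\mathcal C_\infty .$$

*Proof.* The inclusions are Theorem 1 and Corollary 2.

For (a), let $\lambda_i,p_i,r_i,c_i$ satisfy (3). In Theorem 5, take $X_i',E_{ii},E_{ji},F_i$ independent, with variances $p_i,1,1,M_i$. Take
$$\sigma_i^2=2^{2c_i},\qquad \omega_i^2=M_i2^{2r_i}.$$
Then $K_i$ is $\operatorname{diag}(1,1,M_i)$ plus a matrix of rank at most one. By the matrix determinant lemma, the minor conditions concern the three (rate, SNR) pairs
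$$(c_i,\ g_{ii}p_i),\qquad(c_j,\ g_{ji}p_i),\qquad(r_i,\ g_{ii}p_i/M_i).$$
They say that, for each subset of these pairs, the sum of the rates is at most $C$ of the sum of the SNRs. All seven conditions hold:

- for $\{c_i\}$ and $\{c_i,r_i\}$, by (3a);
- for $\{r_i\}$, by (3b);
- for $\{r_i,c_j\}$, by (3c);
- for $\{c_j\}$, $\{c_i,c_j\}$ and $\{c_i,c_j,r_i\}$, by (4).

Since $\nu_i=3$ and $\mu_i=2M_i$, user $i$ achieves
$$[c_i-\tfrac12\log3]^++[r_i-\tfrac12]^+\ge[R_i-\tfrac12\log6]^+ .$$

Part (b) uses correlated alignment errors. The calculation is in Appendix 2. ∎

For example, let $g_{11}=g_{22}=x\ge1$ and $g_{12}=g_{21}\ge x^2+2x$. Both users can then have rate $C(x)-\frac12$, however strong the states are. As $x\to\infty$, the sum-rate is asymptotically twice that of time sharing.

The constants in Theorem 6 are uniform, and are not the best known at every parameter value. The gap of [4] is smaller when $Q_1=Q_2=0$. So is the sum-rate gap of [1] on its symmetric range, where the corner points above recover its rates.

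## V. Conclusion

We determined the capacity region of the ASD-GIC with distributed state information to within 1.3 bits per user for all parameters. For nonzero cross gains and unbounded state variances the gap is half a bit, and parts of the boundary are found exactly under the conditions of Theorem 4. The exact region in general, and the best uniform constant for finite state variances, are not determined here.

## Appendix 1: Proof of Lemma 3

Let $f$ be the density of $n$ i.i.d. copies of $(U_1,\dots,U_m)$, and let $f_A$ be its marginal on the blocks in $A$. Let $V_l$ be the covolume of $\Lambda_l$. Put $V_A=\prod_{l\in A}V_l$, $V=\prod_lV_l$ and $\Lambda=\prod_l\Lambda_l$. Define the $\Lambda$-periodic function
$$\Phi(d)=V\sum_{u\in\Lambda+d}f(u)\in(0,\infty).$$

Given the coset $\Lambda+d$, choose $u$ in it with probability $Vf(u)/\Phi(d)$. Then draw $\mathbf X$ from its Gaussian conditional law given $u$. For a uniform coset $\Lambda+D$, the chosen point has density $f/\Phi$. Its $L^1$ distance from $f$ is
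$$\int f\,|1/\Phi-1|=\mathbb E_D|\Phi(D)-1| .$$
It remains to show that $\mathbb E|\Phi(D)-1|\to0$, with the average taken over the lattices as well.

By the law of large numbers, $-\frac1n\log f_A\to\frac12\log\big((2\pi e)^{|A|}\det K_A\big)$ in probability under $f$. Hence, for some $\varepsilon>0$, the set on which
$$V_Af_A(u_A)\le2^{-n\varepsilon}\quad\text{for all }A\ne\emptyset$$
has $f$-probability $\pi_n\to1$. Let $f'$ be the restriction of $f$ to this set, and define $\Phi'$ and $f_A'$ from $f'$. Then $\mathbb E\Phi'(D)=\pi_n$, $\mathbb E(\Phi(D)-\Phi'(D))=1-\pi_n$ and $V_Af_A'\le2^{-n\varepsilon}$.

For each $l$ and measurable $\phi\ge0$, averaging over the dither and applying (13) gives
$$\mathbb E\sum_{\mathbf u\in\Lambda_l+\mathbf D_l}\phi(\mathbf u)=V_l^{-1}\!\int\phi,\qquad \mathbb E\sum_{\mathbf u\ne\mathbf u'\in\Lambda_l+\mathbf D_l}\phi(\mathbf u,\mathbf u')=V_l^{-2}\!\iint\phi .$$
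Expand $\Phi'(D)^2$ as a sum over pairs $(u,u')$, and group the pairs by the set $A$ of blocks on which they agree. By independence over $l$,
$$\mathbb E\Phi'(D)^2=\pi_n^2+\sum_{A\ne\emptyset}V_A\int(f_A')^2\le\pi_n^2+2^m2^{-n\varepsilon}.$$
Therefore
$$\mathbb E|\Phi(D)-1|\le2(1-\pi_n)+2^{(m-n\varepsilon)/2}\to0 .\qquad∎$$

## Appendix 2: Proof of Theorem 6(b)

Let $(R_1,R_2)\in\mathcal O_\infty$ and $\rho_k=2^{2R_k}$. The argument that gave (4), applied to (12), shows that for each transmitter $i$,
$$g_{ki}\ge\rho_k-1\quad(k=1,2),\qquad \max_kg_{ki}\ge\rho_1\rho_2-1. \tag{19}$$
We apply Theorem 5 with $\lambda_i=0$, $p_i=1$ and no private lattices. The resulting rates do not depend on $Q_1,Q_2$. We need $\sigma_k^2\ge\rho_k\nu_k/2$ for each $k$ with $\rho_k>2$.

If neither $\rho_k$ exceeds 2, there is nothing to prove. If exactly one does, keep only $\sigma_k^2=\rho_k-1$ and set all errors to zero. Then $\nu_k=1$, and (19) gives the minor conditions.

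Now assume that $\rho_1,\rho_2>2$. For each transmitter $i$, label the receivers $s$ and $w$ so that $h_s=\sqrt{g_{si}}\ge h_w=\sqrt{g_{wi}}$. Let $\xi_i$ be a standard Gaussian variable independent of $X_i'$, and put
$$E_{wi}=x_wX_i'+y_w\xi_i,\qquad E_{si}=x_sX_i'-y_s\xi_i ,$$
with nonnegative coefficients. The three principal minors are
$$K_w=(h_w+x_w)^2+y_w^2,\qquad K_s=(h_s+x_s)^2+y_s^2,$$
$$\Delta=\big(y_w(h_s+x_s)+y_s(h_w+x_w)\big)^2 .$$
All three are nondecreasing in $h_w$ and $h_s$. Set $\sigma_k^2=\rho_k\nu_k/2$. We must check that $K_w\ge\sigma_w^2$, $K_s\ge\sigma_s^2$ and $\Delta\ge\sigma_1^2\sigma_2^2$.

*Case 1: the two transmitters have opposite labels.* Put $\varepsilon=1/(\rho_1\rho_2)<\frac14$, and take
$$x_w=\varepsilon,\qquad y_w^2=1-\varepsilon-\varepsilon^2,\qquad x_s=0,\qquad y_s^2=\varepsilon .$$
Each receiver gets one error of variance $1-\varepsilon$ and one of variance $\varepsilon$. Hence $\nu_k=2$ and $\sigma_k^2=\rho_k$. By (19), $h_w\ge1$ and $\varepsilon h_s^2\ge1-\varepsilon\ge y_w^2$. Therefore
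$$K_w=h_w^2+2\varepsilon h_w+1-\varepsilon\ge h_w^2+1\ge\rho_w,\qquad K_s\ge\rho_1\rho_2-1\ge\rho_s,$$
$$\sqrt{\varepsilon\Delta}=y_w\sqrt\varepsilon\,h_s+\varepsilon(h_w+\varepsilon)\ge y_w^2+\varepsilon+\varepsilon^2=1 .$$
The last line says that $\Delta\ge\rho_1\rho_2$.

*Case 2: the two transmitters have the same labels.* Put
$$\eta_w=\sqrt{\rho_w-1},\qquad \eta_s=\sqrt{\rho_w(\rho_s-1)},\qquad \zeta=\sqrt{2\rho_w-1},$$
and take $x_k=1/(2\eta_k)$ and $y_k=\zeta/(2\eta_k)$. Both errors at receiver $k$ have variance $\rho_w/(2\eta_k^2)$, so
$$\nu_w=\zeta^2/\eta_w^2,\qquad \nu_s=\rho_1\rho_2/\eta_s^2 .$$
By (19), $h_k\ge\eta_k$, so it suffices to check the conditions at $h_k=\eta_k$. There, using $\eta_w^2+\eta_s^2+1=\rho_1\rho_2$, we find
$$K_w=\rho_w+\frac{\rho_w}{2\eta_w^2}=\sigma_w^2,\qquad \Delta=\frac{\zeta^2(\eta_w^2+\eta_s^2+1)^2}{4\eta_w^2\eta_s^2}=\sigma_w^2\sigma_s^2 .$$
Finally, $K_s\ge\Delta/K_w=\sigma_s^2$. ∎
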